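# Minimax Function-Value Guarantees for Sobolev Training of Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobolev training fits a network to both the values and the gradients of a target. Its known generalization bounds are stated in Sobolev norms. As bounds on function values, they are slower than the rate available with no gradients at all. We prove that noisy gradient labels do improve the function values learned by deep ReLU networks, and that the resulting exponent is the best possible. For a target of smoothness $s$ in dimension $d\ge2$, we minimize the usual Sobolev loss over Lipschitz-bounded networks whose size is either penalized or drawn at random. The error is $n^{-s/(2s+d-2)}$ up to logarithms, while no method that uses values alone can beat $n^{-s/(2s+d)}$. The bound holds in $L^1$ for $s\ge2$ and in $L^2$ for $s\ge1+d/2$, a range that includes Barron functions. For $d\ge3$ and sizes chosen independently of the data, the threshold $1+d/2$ is sharp. The proof extends Aubin–Nitsche duality to networks in which every weight is trained.

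## 1 Introduction

Many data sources return a gradient together with each value. A molecular simulation reports forces along with energies, and an adjoint solver reports sensitivities along with outputs. Sobolev training [8] uses both kinds of label. Given
$$
Y_i=\bigl(f(X_i),\nabla f(X_i)\bigr)+\xi_i,\qquad i=1,\dots,n,
$$
it selects a network $g$ that minimizes
$$
\mathcal L(g)=\frac1n\sum_{i=1}^n\bigl|Y_i-\bigl(g(X_i),\nabla g(X_i)\bigr)\bigr|^2. \tag{1}
$$
A main motivation in [8] was that the gradients should reduce the number of samples needed to predict $f$ itself. Fisher, Li, Marzouk and Schorlepp [10] observe that "theory has yet to delineate which—if any—prediction problems certifiably benefit from Sobolev training."

For deep networks, the difficulty is visible in the known rates. The analysis of (1) gives an $H^1$ error of order $n^{-(s-1)/(2s+d-2)}$ for a target of smoothness $s$ [22]. This also bounds the error in the values, but it is slower than Stone's rate $n^{-s/(2s+d)}$ [19], which needs no gradients. For a linear trial space one would recover the missing order from Galerkin orthogonality. A class of networks is neither linear nor convex, and its minimizer has no such orthogonality to fixed test functions.

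We show that the missing order can nevertheless be recovered. The precise result is Theorem 3.

**Theorem 1 (Informal upper bound).** *Let $\widehat g$ minimize (1) over Lipschitz-bounded deep ReLU networks, with a penalty on the size or with a random size of the right order. Up to logarithmic factors,*
$$
\|\widehat g-f\|_{L^1}\lesssim n^{-\frac{s}{2s+d-2}}\quad(s\ge2),\qquad
\|\widehat g-f\|_{L^2}\lesssim n^{-\frac{s}{2s+d-2}}\quad(s\ge1+d/2).
$$
*These rates are minimax optimal.*

Gradient labels therefore remove two dimensions from the rate. The estimator uses no sample splitting, no debiasing and no knowledge of the input density. The stronger condition in $L^2$ reflects a real failure, which Theorem 4 states precisely.

**Theorem 2 (Informal sharpness result).** *Let $d\ge3$ and $1<s<1+d/2$. For every network size chosen independently of the data, the worst-case $L^2$ error of Sobolev training exceeds the minimax rate by a power of $n$.*

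### Related Work

Our starting point is the work of Yang, Zhang, Zhu, Liao and Liu [24] on multi-input operator learning. They approximate in $W^{1,\infty}$ by sums of small trunk networks, and they control the discontinuous derivative classes through pseudo-dimension and covers of finite samples. These tools build on [12, 23]. We apply them to a different question, namely the error in a norm weaker than the training norm. The additive trunk architecture matters here because adding a test function to a network increases its size only by the size of that test function.

For linear estimators, the benefit of derivative data is classical. Hall and Yatchew treat kernel and series estimators [13], and reproducing kernel methods are treated in [9, 21]. In particular, Dai [9] obtains a reduction by two dimensions in tensor-product spaces. We claim no novelty for the exponent itself. For networks, Czarnecki et al. [8] give sample-complexity comparisons for exact recovery in special function families. Fisher et al. [10] study random features by the replica method. Atchadé and Mukherjee [2] obtain root-$n$ rates for PDE parameters from physics-informed networks by an explicit debiasing step. We know of no earlier proof that minimizing (1) over fully trainable networks beats the value-only minimax rate.

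The argument has three new parts.

First, we show that $k$ extra subnetworks can lower the training loss by only about $k/n$, simultaneously at all scales $k$. Błasiok et al. [6] used the related observation that extra capacity is nearly useless at most sizes to prove multicalibration. Size penalties and convex mixing of networks go back at least to Barron [3].

Second, the Lipschitz constraint may be active, so it has a Lagrange multiplier. We bound this multiplier by expanding the target into networks of dyadic sizes. The outcome is an approximate Galerkin orthogonality, to which we apply the duality argument of Aubin and Nitsche (see [7]).

Third, the lower bound identifies the trained network locally with a nearly optimal transport potential. It is in the spirit of the examples of Birgé and Massart [5], where empirical risk minimization is suboptimal over large classes.

## 2 Preliminaries

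### 2.1 Notations

**1.** Let $\Omega=[0,1]^d$ with $d\ge2$, and let $t_+=\max\{t,0\}$. Put $\mathcal Dg=(g,\partial_1g,\dots,\partial_dg)$, and let $\|g\|_{1,\infty}$ be the largest $L^\infty(\Omega)$ norm of these components. For a ReLU network, $\partial_j$ is the right derivative. It exists everywhere, is linear in $g$, and is bounded by $\|g\|_{1,\infty}$ at every interior point.

**2.** For the input law $\mu$, define
$$
\langle u,v\rangle=\int \mathcal Du\cdot\mathcal Dv\,d\mu,\qquad
\langle u,v\rangle_n=\frac1n\sum_i\mathcal Du(X_i)\cdot\mathcal Dv(X_i),\qquad
\Xi(u)=\frac1n\sum_i\xi_i\cdot\mathcal Du(X_i).
$$
The corresponding Sobolev norms are $\|u\|$ and $\|u\|_n$. Lebesgue norms are written $\|u\|_{L^q}$.

**3.** The constants $c,C>0$ depend only on the fixed parameters of the assumptions and of the architecture. Throughout, $n$ is large enough in terms of these parameters, and estimators are measurable.

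### 2.2 Neural network architecture

A *block* is a fully connected ReLU network $\mathbb R^d\to\mathbb R$ of width $w_0$ and depth $\lceil c_L\log n\rceil$, with arbitrary real weights. The constants $w_0,c_L$ are sufficiently large in terms of $d$ and an upper bound on $s$. Smaller networks are also blocks, after padding with identity layers. Fix any $B>1$ and set
$$
\mathcal N_P=\{\text{sums of }P\text{ blocks}\},\qquad
\mathcal F_P=\{g\in\mathcal N_P:\|g\|_{1,\infty}\le B\}.
$$
The constraint is the one used in [22]. The classes $\mathcal N_P$ are nested, are closed under scalar multiplication, and satisfy
$$
\mathcal N_P+\mathcal N_k\subset\mathcal N_{P+k}. \tag{2}
$$

### 2.3 Problem Setting and Assumptions

**Assumption 1.** The pairs $(X_i,Y_i)$ are i.i.d., with $Y_i=\mathcal Df(X_i)+\xi_i$. The law $\mu$ of $X_i$ has a Lipschitz density $\rho\ge\rho_0>0$ on $\Omega$. For some $\sigma\ge1$ and all $v\in\mathbb R^{d+1}$,
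$$
\mathbb E[\exp(v\cdot\xi_i)\mid X_i]\le\exp(\sigma^2|v|^2/2).
$$

**Assumption 2.** Let $s>1$ and $\alpha=(s-1)/d$. We have $\|f\|_{1,\infty}\le1$, and for each $1\le k\le n$ there is $g_k\in\mathcal N_k$ with
$$
\|f-g_k\|_{1,\infty}\le Uk^{-\alpha}.
$$

Thus smoothness is measured by approximability with networks. The $g_k$ are deterministic, so $\|f-g_k\|_n\le Ck^{-\alpha}$ almost surely.

## 3 Approximation Error

Let $\mathcal H^s$ be the Hölder unit ball. Its members have derivatives up to order $r=\lceil s\rceil-1$ bounded by one, and their derivatives of order $r$ are $(s-r)$-Hölder with constant one.

Let $\mathcal B$ be the Barron ball of functions $\int(a\cdot x+b)_+\,d\tau(a,b)$. Here $\tau$ is a signed measure on $\{|a|=1,\ |b|\le\sqrt d\}$ of total variation at most $1/(2\sqrt d)$.

**Proposition 1 (Approximation of targets).** *Assumption 2 holds uniformly over $\mathcal H^s$ for every $s>1$. It holds uniformly over $\mathcal B$ with $s=(d+3)/2$.*

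We also need to approximate the solution of a dual problem, one scale at a time.

**Proposition 2 (Approximation of dual solutions).** *Let $2\le p<\infty$ and $\|z\|_{L^p}\le1$. There is $\psi\in H^1(\Omega)$ with $\langle\psi,v\rangle=\int_\Omega zv\,dx$ for all $v\in H^1(\Omega)$. There are also $\phi_j\in\mathcal N_{2^{(j+1)d}}$, $j\ge0$, with*
$$
\|\phi_j\|\le C2^{-j},\qquad \|\phi_j\|_{1,\infty}\le C2^{j(d/p-1)},\qquad
\Bigl\|\psi-\sum_{i\le j}\phi_i\Bigr\|\le C2^{-j}.
$$

Both propositions follow from known approximation results; see Appendix A.

## 4 Generalization Error

Write $\mathcal L^*(P)=\inf_{g\in\mathcal F_P}\mathcal L(g)$, and set
$$
\nu=\frac{(\log n)^5}{n},\qquad N=\bigl\lceil\nu^{-1/(2\alpha+1)}\bigr\rceil,\qquad \varepsilon^2=N\nu\asymp N^{-2\alpha}.
$$

**Setting 1 (Sobolev training).** The size $P$ and the network $\widehat g\in\mathcal F_P$ are chosen by either of the following rules.

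* **(A) Penalized size.** The pair $(P,\widehat g)$ minimizes $\mathcal L(g)+\nu P$ over $1\le P\le n$ and $g\in\mathcal F_P$, to within $1/n$.
* **(R) Random size.** The size $P$ is uniform on $\{N+1,\dots,2N\}$ and independent of the data, and $\mathcal L(\widehat g)\le\mathcal L^*(P)+1/n$.

Rule (A) does not need the value of $s$. Rule (R) is unpenalized empirical risk minimization.

**Theorem 3 (Function-value error of Sobolev training).** *Suppose that Assumptions 1 and 2 hold. Let $p\in[2,d]$ and $q=p/(p-1)$, and suppose that $s\ge1+d/p$. Under either rule in Setting 1,*
$$
\mathbb E\|\widehat g-f\|_{L^q}^2\le C\,n^{-\frac{2s}{2s+d-2}}(\log n)^{10}.
$$
*In particular, the bound holds in $L^1$ when $s\ge2$, and in $L^2$ when $s\ge1+d/2$.*

By Markov's inequality, for each data distribution, at least 99% of the fixed sizes in $(N,2N]$ satisfy the same bound with $100C$ in place of $C$.

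The next proposition gives the benchmarks for comparison. Its proof uses classical arguments and is in Appendix B.2.

**Proposition 3 (Minimax benchmarks).** *Let $\mu$ be uniform.*

*(a) Let the noise be standard Gaussian. Over $\mathcal H^s$, or over $\mathcal B$ with $s=(d+3)/2$, every estimator has worst-case expected $L^1$ error at least $cn^{-s/(2s+d-2)}$. If it uses only the value labels, the error is at least $cn^{-s/(2s+d)}$.*

*(b) For every $s>1$, some estimator has expected squared $L^2$ error at most $Cn^{-2s/(2s+d-2)}(\log n)^5$ whenever Assumptions 1 and 2 hold.*

Propositions 1 and 3 and Theorem 3 give the following.

**Corollary 1.** *Up to logarithms, Sobolev training is minimax optimal over $\mathcal H^s$ in $L^1$ for $s\ge2$, and in $L^2$ for $s\ge1+d/2$. Over $\mathcal B$, it attains the minimax squared $L^2$ error $n^{-(d+3)/(2d+1)}$, up to logarithms, in every dimension $d\ge2$.*

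The corresponding value-only rate over $\mathcal B$ is $n^{-(d+3)/(2d+3)}$ [17].

**Theorem 4 (Sharpness of the threshold).** *Let $d\ge3$, $1<s<1+d/2$ and $B>1$, and let $\mu$ be uniform. Let $P$ be any deterministic or random size chosen independently of the data, and let $\widehat g\in\mathcal F_P$ satisfy $\mathcal L(\widehat g)\le\mathcal L^*(P)+1/n$. There are $f\in\mathcal H^s$ and a noise law satisfying Assumption 1 such that*
$$
\mathbb E\|\widehat g-f\|_{L^2}^2\ge c\,n^{-\frac{2s(d+1)}{d(2s+d)}}(\log n)^{-8s/d}.
$$

The exponent here is smaller than $2s/(2s+d-2)$ exactly when $s<1+d/2$. By Proposition 3(b), the gap is a defect of the estimator, since the faster rate remains attainable.

## 5 Proof of Main Results

### 5.1 Proof of Theorem 3

Write $e=\widehat g-f$. The proof has four steps. Step 1 compares empirical and population Sobolev products. Step 2 bounds the gain from enlarging the trained network. Step 3 converts that bound into approximate orthogonality. Step 4 tests $e$ against the dual solution.

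#### 5.1.1 Step 1

**Proposition 4 (Uniform concentration).** *There is an event $\mathcal E$, depending only on the data and of probability at least $1-n^{-2}$, on which the following hold. For all $1\le k\le n$ and all $u,v\in\mathcal F_k\cup(\mathcal F_k-f)$,*
$$
|\langle u,v\rangle-\langle u,v\rangle_n|\le\tfrac14\bigl(\|u\|^2+\|u\|_n^2\bigr)+\tfrac18k\nu, \tag{3}
$$
$$
|\Xi(u)|\le\tfrac14\|u\|_n^2+\tfrac18k\nu. \tag{4}
$$

The proof is in Appendix B.1. We work on $\mathcal E$ from now on. Taking $v=u$ in (3) gives
$$
\|u\|^2\le2\|u\|_n^2+k\nu,\qquad \|u\|_n^2\le2\|u\|^2+k\nu. \tag{5}
$$
Since $\mathcal L(g)-\mathcal L(f)=\|g-f\|_n^2-2\Xi(g-f)$, inequality (4) gives, for $g\in\mathcal F_k$,
$$
\tfrac12\|g-f\|_n^2-\tfrac14k\nu\le\mathcal L(g)-\mathcal L(f)\le\tfrac32\|g-f\|_n^2+\tfrac14k\nu. \tag{6}
$$

#### 5.1.2 Step 2

**Proposition 5 (Gain from extra blocks).** *On $\mathcal E$, we have $P\le CN$ and $\|e\|^2+\|e\|_n^2\le C\varepsilon^2$. There is a random variable $\lambda\ge\nu$ with $\mathbb E[\lambda\mathbf 1_{\mathcal E}]\le C\nu\log n$ such that, on $\mathcal E$,*
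$$
\mathcal L(\widehat g)-\mathcal L^*(P+k)\le\Delta_k:=\min\{\lambda k,\,C\varepsilon^2\},\qquad1\le k\le N. \tag{7}
$$

*Proof.* For large $n$ we have $g_N\in\mathcal F_N$, so (6) gives $\mathcal L^*(N)\le\mathcal L(f)+C\varepsilon^2$.

Under (A), comparison with size $N$ and the left side of (6) yield $\frac12\|e\|_n^2+\frac34P\nu\le C\varepsilon^2$. Under (R), we have $N<P\le2N$, and the same comparison yields $\|e\|_n^2\le C\varepsilon^2$. The bound on $\|e\|$ follows from (5).

Under both rules, $\mathcal L(\widehat g)\le\mathcal L(f)+C\varepsilon^2$. Also $P+k\le CN\le n$, so (6) gives $\mathcal L^*(P+k)\ge\mathcal L(f)-C\varepsilon^2$. This proves the bound $C\varepsilon^2$ in (7).

Under (A), the left side of (7) is at most $\nu k+1/n$, so we take $\lambda=2\nu$.

Under (R), take
$$
\lambda=\nu+2\sum_{l\in\{1,2,4,\dots\},\ l\le2N}\frac{\mathcal L^*(P)-\mathcal L^*(P+l)}{l}.
$$
The function $\mathcal L^*$ is nonincreasing. Rounding $k$ up to a power of two therefore proves the bound $\lambda k$ in (7). For $l\le2N$,
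$$
\frac1N\sum_{P=N+1}^{2N}\frac{\mathcal L^*(P)-\mathcal L^*(P+l)}{l}
\le\frac{\mathcal L^*(N)-\mathcal L^*(4N)}N\le C\nu.
$$
The first inequality holds because each one-step decrement of $\mathcal L^*$ is counted at most $l$ times. The second follows from (6). Summing over the $O(\log n)$ values of $l$ proves the bound on $\mathbb E[\lambda\mathbf 1_{\mathcal E}]$. ∎

#### 5.1.3 Step 3

Put
$$
\Gamma=\sqrt\lambda\,N^{(1/2-\alpha)_+}\log n.
$$
Since $\varepsilon^2=\sqrt{\nu N}\,\varepsilon\le C\sqrt\nu N^{1/2-\alpha}$, we have $\varepsilon^2\le C\Gamma$.

**Proposition 6 (Approximate Galerkin orthogonality).** *On $\mathcal E$, for every $1\le k\le N/4$ and every $\phi\in\mathcal N_k$,*
$$
|\langle e,\phi\rangle|\le C\bigl(\sqrt{\lambda k}\,\|\phi\|+\Gamma\|\phi\|_{1,\infty}\bigr).
$$

*Proof.* Define the linear functional
$$
R(u)=\frac1n\sum_i\bigl(Y_i-\mathcal D\widehat g(X_i)\bigr)\cdot\mathcal Du(X_i)=\Xi(u)-\langle e,u\rangle_n.
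$$

**A variational inequality.** Let $h\in\mathcal F_l$ with $l\le N$, and let $t\in(0,1]$. By (2), $(1-t)\widehat g+th\in\mathcal F_{P+l}$. Expanding its loss and using (7) gives
$$
2tR(h-\widehat g)\le\Delta_l+t^2\|h-\widehat g\|_n^2.
$$
Choose $t=\min\{1,\sqrt{\Delta_l}/\|h-\widehat g\|_n\}$. Then $R(h-\widehat g)\le\Delta_l+\sqrt{\Delta_l}\|h-\widehat g\|_n$. By Proposition 5,
$$
R(h)\le\Lambda+C\varepsilon^2+\sqrt{\Delta_l}\,\|h-f\|_n,\qquad\text{where }\Lambda:=R(\widehat g)_+. \tag{8}
$$
For nonzero $u\in\mathcal N_l$, apply (8) to $h=\pm Bu/\|u\|_{1,\infty}$ to obtain
$$
|R(u)|\le\frac{\|u\|_{1,\infty}}B\bigl(\Lambda+C\varepsilon^2+C\sqrt{\lambda l}\bigr). \tag{9}
$$

**Bounding the multiplier $\Lambda$.** Fix a constant $l_0$, a power of two, such that
$$
1+3U\sum_{i\ge0}(2^il_0)^{-\alpha}\le\frac{1+B}2.
$$
For a power of two $l\in[l_0,N/2]$, write
$$
g_l=g_{l_0}+\sum_{r=l_0,2l_0,\dots,l/2}(g_{2r}-g_r).
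$$
The increment $g_{2r}-g_r$ lies in $\mathcal N_{3r}$ and has $\|\cdot\|_{1,\infty}$ norm at most $2Ur^{-\alpha}$. The norms of all the terms sum to at most $(1+B)/2$. Apply (9) term by term. With $\theta=(1+B)/(2B)<1$, this gives
$$
|R(g_l)|\le\theta\Lambda+C\varepsilon^2+C\sqrt\lambda\sum_{r\in\{1,2,4,\dots\},\ r\le N}r^{1/2-\alpha}\le\theta\Lambda+C\Gamma. \tag{10}
$$

Now take the largest admissible $l$, so that $l>N/4$. For $u=e$ and for $u=g_l-f$, inequality (4) and Proposition 5 give
$$
|R(u)|\le|\Xi(u)|+\|e\|_n\|u\|_n\le C\varepsilon^2.
$$
Hence $\Lambda\le|R(g_l)|+C\varepsilon^2\le\theta\Lambda+C\Gamma$. Since $\theta<1$, we conclude that
$$
\Lambda\le C\Gamma,\qquad |R(g_l)|\le C\Gamma\quad\text{for every admissible }l. \tag{11}
$$

**Perturbing around an interior point.** By homogeneity, assume $\|\phi\|_{1,\infty}=(B-1)/2$. Let $l$ be the least power of two that is at least $\max\{k,l_0\}$. Then $l\le\min\{Ck,N/2\}$ and $g_l\pm\phi\in\mathcal F_{2l}$. By (8) and (11),
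$$
|R(\phi)|\le C\Gamma+\sqrt{\Delta_{2l}}\bigl(Cl^{-\alpha}+\|\phi\|_n\bigr).
$$
By (5), $\|\phi\|_n\le\sqrt2\|\phi\|+\varepsilon$. Using both bounds in the definition of $\Delta_{2l}$, we get
$$
|R(\phi)|\le C\sqrt{\lambda k}\,\|\phi\|+C\Gamma.
$$
Next apply (4) to $t\phi$ with $t=\min\{1,\sqrt{k\nu}/\|\phi\|_n\}$. This gives
$$
|\Xi(\phi)|\le\sqrt{k\nu}\,\|\phi\|_n+k\nu\le C\sqrt{\lambda k}\,\|\phi\|+C\varepsilon^2.
$$
Finally, (3) with $u=e$ and $v=\phi$ gives $|\langle e,\phi\rangle-\langle e,\phi\rangle_n|\le C\varepsilon^2$. Since $\langle e,\phi\rangle_n=\Xi(\phi)-R(\phi)$, the proposition follows. ∎

#### 5.1.4 Step 4

*Proof of Theorem 3.* Choose $z$ with $\|z\|_{L^p}\le1$ and $\int ze\,dx=\|e\|_{L^q}$. Take $\psi$ and $\phi_j$ from Proposition 2. They depend on the data, which is allowed because Proposition 6 holds for all $\phi$ at once.

Let $J$ be the largest integer with $2^{(J+1)d}\le N/4$. Propositions 2, 5 and 6 give
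$$
\begin{aligned}
\|e\|_{L^q}&=\Bigl\langle e,\psi-\sum_{j\le J}\phi_j\Bigr\rangle+\sum_{j\le J}\langle e,\phi_j\rangle\\
&\le C\varepsilon N^{-1/d}+C\sum_{j\le J}\Bigl(\sqrt\lambda\,2^{j(d/2-1)}+\Gamma\,2^{j(d/p-1)}\Bigr)\\
&\le C\bigl(\sqrt{\lambda N}+\Gamma N^{1/p}\bigr)N^{-1/d}\log n.
\end{aligned}
$$
The last line uses $2\le p\le d$.

The hypothesis $s\ge1+d/p$ says that $\alpha\ge1/p$. Together with $p\ge2$, it gives $(1/2-\alpha)_++1/p\le1/2$. Therefore, on $\mathcal E$,
$$
\|e\|_{L^q}^2\le C\lambda N^{1-2/d}(\log n)^4.
$$
Off $\mathcal E$ we use $|e|\le B+1$. Taking expectations,
$$
\mathbb E\|e\|_{L^q}^2\le C\nu N^{1-2/d}(\log n)^5+Cn^{-2}.
$$
Since $\nu N^{1-2/d}\asymp\nu^{2s/(2s+d-2)}$ and this exponent is at most one, the theorem follows. ∎

### 5.2 Proof of Theorem 4

Small networks cannot approximate every target. Large networks distort even a linear target in order to fit the noise.

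**Proposition 7 (Small networks).** *For $1\le N_0\le n$, some $f\in\mathcal H^s$ has $L^1$ distance at least $c(N_0\log^4n)^{-s/d}$ from $\mathcal F_{N_0}$.*

This is a standard packing bound, proved in Appendix B.3.

**Proposition 8 (Large networks).** *Let $d\ge3$ and $\sqrt n\le N_0\le n$. Let $\mu$ be uniform and $f(x)=x_1$. There is a noise law satisfying Assumption 1 with the following property. For every $P\ge N_0$ and every $\widehat g\in\mathcal F_P$ with $\mathcal L(\widehat g)\le\mathcal L^*(P)+1/n$,*
$$
\mathbb E\|\widehat g-f\|_{L^2}^2\ge cN_0\,n^{-1-1/d}.
$$

*Proof of Theorem 4.* Take $N_0=\lceil n^{(d+1)/(2s+d)}\rceil$, which lies in $[\sqrt n,n]$. One of the events $P\le N_0$ and $P\ge N_0$ has probability at least $1/2$. Apply Proposition 7 in the first case and Proposition 8 in the second. Both $N_0^{-2s/d}$ and $N_0n^{-1-1/d}$ have order $n^{-2s(d+1)/(d(2s+d))}$. ∎

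*Proof of Proposition 8.* We put noise on many small cubes. On each cube, a minimizer must nearly solve the dual of a transport problem. By symmetry, such solutions have small average slope, whereas $f$ has slope one.

Let $\delta>0$ be a small constant, fixed at the end. In this proof $C$ does not depend on $\delta$, and $n$ is large in terms of $\delta$. Put
$$
\omega=\delta^d,\qquad h=\delta^{-1}n^{-1/d},\qquad \ell^2=\delta\omega h,\qquad \bar k=\omega n\ell^d=(\ell/h)^d.
$$
Then $n\ell^d=\delta^{d^2/2}\sqrt n$ and $n\ell^{d+2}=\delta\bar kh$. As $n\to\infty$, we have $h/\ell\to0$. Since $d\ge3$, we also have $\bar kh\to\infty$.

**The noise.** Let $\beta=(B-1)/2$, and fix $A\ge3$ with $\beta(A-2)\ge Bd+1$. For a small constant $c_0$ independent of $\delta$, choose
$$
M=\lfloor c_0N_0/(n\ell^d)\rfloor
$$
disjoint cubes $Q_m\subset\Omega$ of side $A\ell$. For small $\delta$ we have $M\ge1$. Let $S_m$ be the concentric cube of side $\ell$, and let $x^m$ be its center.

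Mark each sample independently with probability $\omega$. The gradient labels are exact, and the value noise is
$$
\xi_i=\bigl(\mathbf 1\{i\text{ is marked}\}-\omega\bigr)\,\mathbf 1\{X_i\in\textstyle\bigcup_mS_m\}.
$$
It is conditionally centered and bounded by one, so Assumption 1 holds.

**Reduction to transport.** Let $\mathrm{Lip}$ be the set of functions that are $B$-Lipschitz for the distance $|\cdot|_1$. It contains $\mathcal F_P$ on $\Omega$. Let $\mathsf W$ be the Wasserstein-1 distance for $|\cdot|_1$.

Let $n_m$ be the number of points in $S_m$, and let $k_m$ be the number of marked ones. Let $\bar\mu_m$ and $\mu_m$ be their respective empirical probability measures. If there are no such points, use the point mass at $x^m$. Let $\zeta_m^t$ be the uniform law on $S_m-t\mathbf e_1$. Define
$$
W_m(t)=\mathsf W(\mu_m,\zeta_m^t),\qquad \overline W(t)=\mathbb EW_m(t),\qquad
\Sigma_m(g)=\sum_{X_i\in S_m}\xi_i\bigl(g(X_i)-g(x^m)\bigr).
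$$

For $d\ge3$, the empirical measure of $k$ uniform points in $S_m$ has expected distance at most $C\ell k^{-1/d}$ from $\zeta_m^0$ [11]. A binomial variable $k$ satisfies $\mathbb E(1+k)^{-1}\le1/\mathbb Ek$. By Jensen's inequality,
$$
\overline W(0)\le Ch,\qquad \mathbb E\,\mathsf W(\bar\mu_m,\zeta_m^0)\le Cn^{-1/d}=C\delta h.
$$
If $g\in\mathrm{Lip}$ and $g(x^m)=0$, then $|g|\le C\ell$ on $S_m$ and $\Sigma_m(g)=k_m\mu_m(g)-\omega n_m\bar\mu_m(g)$. Both $k_m$ and $\omega n_m$ have mean $\bar k$ and variance at most $\bar k$. Therefore
$$
\mathbb E\sup_{g\in\mathrm{Lip}}\bigl|\Sigma_m(g)-\bar k(\mu_m-\zeta_m^0)(g)\bigr|
\le C\ell\sqrt{\bar k}+C\delta\bar kh\le C\delta\bar kh. \tag{12}
$$
The last step uses $\ell\sqrt{\bar k}=\bar kh\cdot\bar k^{1/d-1/2}$.

**A competitor.** By Kantorovich duality, there is $\kappa_m\in\mathrm{Lip}$ with $\kappa_m(x^m)=0$ and $(\mu_m-\zeta_m^0)(\kappa_m)=BW_m(0)$. Put
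$$
T_m(x)=\beta\bigl((A-1)\ell/2-|x-x^m|_\infty\bigr)_+.
$$
Let $G=f$ outside the cubes $Q_m$. On $Q_m$, let
$$
G=\operatorname{median}\bigl(f-T_m,\ f(x^m)+(1-\delta)\kappa_m,\ f+T_m\bigr).
$$
By the choice of $A$, the function $G$ equals the middle entry on $S_m$. Moreover, $|G-f|\le C\ell$ and $\|G\|_{1,\infty}<B$.

Let $G_1$ be the nodal interpolant of $G$ on the triangulation of Appendix A.2, with mesh in $(n^{-1/d}/2,\,n^{-1/d}]$. Then $\|G_1\|_{1,\infty}<B$ and $|G_1-G|\le C\delta h$. Since $f$ is affine, $G_1-f$ is a combination of at most $CMn\ell^d\le Cc_0N_0$ hat functions, all supported inside the cubes $Q_m$.

Almost surely, $G_1$ is affine near every sample point. For each $X_i\in\bigcup_mQ_m$, add to $G_1$ the single block
$$
\operatorname{median}\bigl(-v_i(x),\ (\mathbf e_1-\nabla G_1(X_i))\cdot(x-X_i),\ v_i(x)\bigr),\qquad
v_i(x)=\gamma(r-|x-X_i|_\infty)_+.
$$
Take $0<\gamma<B-\|G_1\|_{1,\infty}$. Take $r$ so small that the supports are disjoint, and each lies in one simplex and contains only its own sample point.

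Call the result $G_2$. Almost everywhere, its gradient is $\mathbf e_1$ or is within $\gamma$ of $\nabla G_1$ in each coordinate. Hence $\|G_2\|_{1,\infty}\le B$. At every sample point, $G_2=G_1$ and $\nabla G_2=\nabla f$.

Let $n_Q$ be the number of sample points in $\bigcup_mQ_m$. For small $c_0$, Chernoff's bound gives $n_Q\le N_0/4$ outside an event of probability $\exp(-cN_0)$. In that case $G_2\in\mathcal F_{N_0}\subset\mathcal F_P$.

**The minimizer is a nearly optimal potential.** The competitor satisfies
$$
n\bigl(\mathcal L(G_2)-\mathcal L(f)\bigr)\le-2\sum_m\bigl[(1-\delta)\Sigma_m(\kappa_m)-\Sigma_m(f)\bigr]+C\ell^2n_Q+C\delta h\sum_i|\xi_i|.
$$
For $e=\widehat g-f$, we have $e(x)^2\ge e(x^m)^2/2-C\ell^2$ on $S_m$. Drop the gradient terms and the points outside $\bigcup_m S_m$, and minimize over each $e(x^m)$. This gives
$$
n\bigl(\mathcal L(\widehat g)-\mathcal L(f)\bigr)\ge-2\sum_m\bigl[\Sigma_m(\widehat g)-\Sigma_m(f)\bigr]-C\ell^2n_Q-2\sum_{m:\,n_m>0}\frac1{n_m}\Bigl(\sum_{X_i\in S_m}\xi_i\Bigr)^2.
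$$

The three remainders $\ell^2n_Q$, $\delta h\sum_i|\xi_i|$ and $\sum_m n_m^{-1}(\sum\xi_i)^2$ have expectations at most $CMn\ell^{d+2}$, $2\delta hM\bar k$ and $M$, respectively. Each is at most $C\delta M\bar kh$. The same is true of the optimization tolerance, and of the contribution $Cn\exp(-c\sqrt n)$ of the exceptional event.

Write $\overline{\mathbb E}$ for expectation followed by averaging over $m$. Comparing the two displays and using (12), we obtain
$$
\overline{\mathbb E}\,(\mu_m-\zeta_m^0)(\widehat g)\ge B\,\overline W(0)-C\delta h. \tag{13}
$$

**Nearly optimal potentials have small average slope.** Let $\pi$ be an optimal coupling of $\mu_m$ and $\zeta_m^0$. Shift its second marginal by $\pm t\mathbf e_1$. Since $|u+t|+|u-t|-2|u|\le2t\,\mathbf 1\{|u|<t\}$,
$$
W_m(t)+W_m(-t)-2W_m(0)\le2t\,\pi\{|x_1-y_1|<t\}.
$$
Fix $a>0$. The pairs with $|x-y|_1>ah$ have mass at most $W_m(0)/(ah)$. For the remaining pairs with $|x_1-y_1|<t$, the point $y$ lies in one of at most $k_m+1$ boxes of volume $2t(2ah)^{d-1}$. Since $\bar k/\ell^d=h^{-d}$,
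$$
\mathbb E\,\pi\{|x_1-y_1|<t\}\le C/a+Ca^{d-1}t/h.
$$
Choose $a$ large and then $t=\tau h$ with $\tau$ small, so that the right side is at most $1/(4B)$. Neither $a$ nor $\tau$ depends on $\delta$. Reflection about $x^m$ gives $\overline W(t)=\overline W(-t)$. Hence
$$
B\bigl(\overline W(t)-\overline W(0)\bigr)\le t/4.
$$

Now fix $\delta$ so small that the term $C\delta h$ in (13) is at most $t/4$. Since $(\mu_m-\zeta_m^t)(\widehat g)\le BW_m(t)$, subtracting (13) yields
$$
\overline{\mathbb E}\,(\zeta_m^0-\zeta_m^t)(\widehat g)\le t/2.
$$
On the other hand, $(\zeta_m^0-\zeta_m^t)(f)=t$. Thus $\overline{\mathbb E}\,(\zeta_m^t-\zeta_m^0)(e)\ge t/2$.

**Conclusion.** The signed measure $\zeta_m^t-\zeta_m^0$ has total variation $2t/\ell$. Let $H_m$ be the maximum of $|e|$ on $S_m\cup(S_m-t\mathbf e_1)$. Then $\overline{\mathbb E}H_m\ge\ell/4$.

If $H_m\ge\ell/8$, the Lipschitz bound gives $|e|\ge H_m/2$ on a cube of side $c\ell$ inside $Q_m$. In all cases, therefore,
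$$
\int_{Q_m}e^2\,dx\ge c\ell^{d+1}(H_m-\ell/8).
$$
Summing over $m$ gives $\mathbb E\|e\|_{L^2}^2\ge cM\ell^{d+2}\ge c\delta^dN_0n^{-1-1/d}$. ∎

## 6 Conclusion

Minimizing the Sobolev loss over deep ReLU networks improves the rate for function values from $n^{-s/(2s+d)}$ to the minimax rate $n^{-s/(2s+d-2)}$, up to logarithms. The reason is that a network which gains little from extra blocks has an error nearly orthogonal to all small networks.

The results have three limits. First, they concern nearly global minimizers under a Lipschitz constraint, and say nothing about gradient descent. Without a penalty, the guarantee covers most sizes and not every size. Second, Theorem 3 does not cover $1<s<2$, and its logarithmic factor is not optimized. Third, Theorem 4 uses skewed, input-dependent noise and sizes that are independent of the data. It leaves open whether rule (A) is optimal in $L^2$ below the threshold, and whether the failure also occurs under homogeneous Gaussian noise.

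## Appendix A. Proofs for Approximation Error

### A.1 Proof of Proposition 1

For $f\in\mathcal B$, Siegel [18, Theorem 3] provides a combination of $k$ ReLU neurons with $W^{1,\infty}$ error at most $Ck^{-1/2-1/(2d)}$. Each neuron is a block. Hence Assumption 2 holds with $\alpha=(d+1)/(2d)$, that is, with $s=(d+3)/2$.

For $f\in\mathcal H^s$, we follow [12, 24]. For $m\in\{0,\dots,K\}^d$, let $\chi_m(x)=\prod_i(1-|Kx_i-m_i|)_+$. Let $p_m$ be the Taylor polynomial of $f$ at $m/K$ of degree $\lceil s\rceil-1$. The $\chi_m$ form a partition of unity with bounded overlap. On the support of $\chi_m$,
$$
|f-p_m|\le CK^{-s},\qquad|\nabla(f-p_m)|\le CK^{1-s}.
$$
It follows that $\|f-\sum_m\chi_mp_m\|_{1,\infty}\le CK^{1-s}$.

This approximant is a sum of at most $CK^d$ products with bounded coefficients. Each product has boundedly many factors, and each factor is a constant-size ReLU network that is bounded by one and $K$-Lipschitz.

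Multiplication can be approximated to accuracy $\eta$ in $W^{1,\infty}((-2,2)^2)$ by a ReLU network of constant width and depth $O(\log(1/\eta))$; see [12] and [24, Appendix A]. Take $\eta=n^{-s-2}$. By the chain rule, one block then approximates each product to accuracy $CK\eta$ in $\|\cdot\|_{1,\infty}$. With $K=\lfloor ck^{1/d}\rfloor$, we use at most $k$ blocks, and the total error is at most $Ck^{-(s-1)/d}$. If this $K$ is zero, take $g_k=0$. ∎

### A.2 Proof of Proposition 2

**Regularity.** The Lax–Milgram theorem gives $\psi$ with $\|\psi\|\le C$. Extend $\psi$, $\rho$ and $z$ by even reflection to the torus $(\mathbb R/2\mathbb Z)^d$. The extended density is Lipschitz, and the weak equation holds on the torus. Testing it with $v/\rho$ gives
$$
(1-\Delta)\psi=z/\rho+\nabla\log\rho\cdot\nabla\psi.
$$
On the torus, $(1-\Delta)^{-1}$ maps $L^r$ boundedly into $W^{2,r}$ for $1<r<\infty$, by the Calderón–Zygmund estimate.

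Suppose that $\nabla\psi\in L^r$ with $2\le r\le p$. Then $\psi\in W^{2,r}$. Sobolev embedding gives $\nabla\psi\in L^{r_1}$, where $1/r_1=\max\{1/p,\,1/r-1/(2d)\}$. Starting from $r=2$, finitely many such steps give $\|\psi\|_{W^{2,p}}\le C$.

**Finite elements as networks.** Divide $\Omega$ into cubes of side $2^{-j}$. Divide each cube into $d!$ simplices by ordering the local coordinates. Let $V_j$ be the space of continuous piecewise affine functions on this triangulation. These spaces are nested. Their nodal basis functions are translates and dilates of
$$
\bigl(1-\max\{0,x_1,\dots,x_d\}+\min\{0,x_1,\dots,x_d\}\bigr)_+,
$$
which is a constant-size ReLU network [25]. Thus $V_j\subset\mathcal N_{2^{(j+1)d}}$.

Each simplex has an edge in every coordinate direction. Every partial derivative of a nodal interpolant is therefore a difference quotient, so nodal interpolation does not increase $\|\cdot\|_{1,\infty}$. This fact was used in Proposition 8.

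The Scott–Zhang estimate [7, §4.8] gives $\psi_j\in V_j$ with
$$
\|\psi-\psi_j\|_{W^{1,p}}\le C2^{-j}\|\psi\|_{W^{2,p}}.
$$
Put $\phi_0=\psi_0$ and $\phi_j=\psi_j-\psi_{j-1}\in V_j$. Then $\|\phi_j\|_{W^{1,p}}\le C2^{-j}$. Since $p\ge2$, the first and third claimed bounds follow. The second follows from the inverse inequality $\|\phi\|_{1,\infty}\le C2^{jd/p}\|\phi\|_{W^{1,p}}$ on $V_j$ [7, §4.5]. ∎

## Appendix B. Proofs for Generalization Error

### B.1 Proof of Proposition 4

**Covering the derivative classes.** A ReLU architecture with $W$ parameters and $L$ layers has pseudo-dimension $O(WL\log W)$ [4]. Hence $\operatorname{Pdim}(\mathcal N_{2k})\le Ck\log^3n$ for $k\le n$.

Consider finitely many networks $g\in\mathcal N_k$ and finitely many points. For small $t>0$, the right derivative $\partial_jg$ agrees at these points with
$$
\bigl(g(\cdot+t\mathbf e_j)-g\bigr)/t\in\mathcal N_{2k}.
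$$
Every coordinate class of $\mathcal D\mathcal F_k$ therefore has pseudo-dimension at most $Ck\log^3n$.

A class bounded by $B$ with pseudo-dimension at most $V$ has, on any $m$ points, a sup-norm $\eta$-cover of size at most $(CmB/\eta)^V$ [1, Theorem 12.2]. Taking products over the coordinates gives the following. On any $2n$ interior points, $\mathcal D(\mathcal F_k\cup(\mathcal F_k-f))$ has a $1/n$-cover by its own elements, of size at most $\exp(Ck\log^4n)$.

**Proof of (3).** We use offset symmetrization, as in [15]. Let $\kappa=1/(4(d+1)(B+1)^2)$, and let $h$ range over the functions $\pm\mathcal Du\cdot\mathcal Dv$. Then $\kappa h^2\le|\mathcal Du|^2/4$. With $\mu_n$ the empirical measure, it suffices to bound
$$
Z=\sup_h\bigl\{(\mu-\mu_n)h-\kappa(\mu+\mu_n)h^2\bigr\}.
$$
Introduce an independent sample $X_i'$ and independent signs $\epsilon_i$. Jensen's inequality and exchangeability give
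$$
\mathbb E\exp(\kappa nZ)\le\mathbb E\sup_h\exp\Bigl(\sum_i\bigl[\kappa\epsilon_i(h(X_i')-h(X_i))-\kappa^2(h(X_i')^2+h(X_i)^2)\bigr]\Bigr).
$$
For fixed $h$ and fixed samples, the expectation over the signs is at most one, because $\cosh(\kappa(a-b))\le\exp(\kappa^2(a^2+b^2))$. Replacing $u$ and $v$ by elements of the cover changes the exponent by at most $C$. Thus $\mathbb E\exp(\kappa nZ)\le\exp(Ck\log^4n)$. Markov's inequality gives $\mathbb P(Z>k\nu/8)\le n^{-4}$.

**Proof of (4).** Condition on the inputs. For each fixed $u$, Assumption 1 gives
$$
\mathbb E\exp\Bigl(\frac n{2\sigma^2}\bigl(\pm\Xi(u)-\tfrac14\|u\|_n^2\bigr)\Bigr)\le1.
$$
By a union bound, $|\Xi(u)|-\frac14\|u\|_n^2\le k\nu/16$ on the cover, with probability at least $1-n^{-4}$. Also $\max_i|\xi_i|\le\log n$ with probability at least $1-n^{-4}$. Passing from the cover to the whole class then costs at most $C(\log n)/n\le\nu/16$.

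A union bound over $k\le n$ completes the proof. ∎

### B.2 Proof of Proposition 3

(a) Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$. For $\theta\in\{0,1\}^{K^d}$, define
$$
f_\theta(x)=cK^{-s}\sum_{m\in\{0,\dots,K-1\}^d}\theta_m\varphi(Kx-m). \tag{14}
$$
For small $c$, these functions lie in $\mathcal H^s$. They also satisfy $\|f_\theta\|_{H^r(\mathbb R^d)}\le CcK^{r-s}$ for integer $r$, and hence for $r=s$ by interpolation. The space $H^{(d+3)/2}$ embeds continuously into the ReLU variation space on a ball [16, Theorem 1]. So for $s=(d+3)/2$ and small $c$, the functions lie in $\mathcal B$.

Changing one coordinate of $\theta$ changes $f_\theta$ on one cell, by order $K^{-s-d}$ in $L^1$. The Kullback–Leibler divergence between the two sample laws is at most $CnK^{2-2s-d}$. With values alone, it is at most $CnK^{-2s-d}$. Choose $K=\lceil n^{1/(2s+d-2)}\rceil$ in the first case and $K=\lceil n^{1/(2s+d)}\rceil$ in the second. Assouad's lemma [20, §2.7] gives $L^1$ risk at least $cK^{-s}$.

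(b) We apply a series estimator, in the manner of [13], to the residuals. Compute $\widehat g$ on half of the sample. Proposition 5 holds for every $s>1$ and gives $\mathbb E\|\widehat g-f\|^2\le C\varepsilon^2$.

For $m\in\mathbb N_0^d$, let $\varphi_m$ be $\prod_i\cos(\pi m_ix_i)$, normalized so that $\|\varphi_m\|=1$. These functions form an orthonormal basis of $H^1(\Omega)$, and
$$
\|u\|_{L^2}^2=\sum_m\frac{\langle u,\varphi_m\rangle^2}{1+\pi^2|m|^2}.
$$
Let $\widehat a_m$ be the average of $(Y_i-\mathcal D\widehat g(X_i))\cdot\mathcal D\varphi_m(X_i)$ over the other half of the sample. Given $\widehat g$, it has mean $\langle f-\widehat g,\varphi_m\rangle$ and variance at most $C/n$.

With $K=N^{1/d}$, the estimator $\widehat g+\sum_{|m|\le K}\widehat a_m\varphi_m$ has expected squared $L^2$ error at most
$$
CK^{-2}\varepsilon^2+\frac Cn\sum_{|m|\le K}\frac1{1+|m|^2}\le C\nu N^{1-2/d}.
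$$
This is the claimed bound. ∎

### B.3 Proof of Proposition 7

By the Varshamov–Gilbert bound [20, Lemma 2.9], the family (14) contains $\exp(cK^d)$ functions at mutual $L^1$ distance at least $\eta=cK^{-s}$. Suppose that each lies within $\eta/4$ of $\mathcal F_{N_0}$. Then $\mathcal F_{N_0}$ has an $\eta/2$-packing of the same size.

A class bounded by $B$ with pseudo-dimension at most $V$ has $L^1$ packing number at most $(CB/\eta)^{CV}$ [14]. Hence
$$
K^d\le CN_0(\log n)^3\log K.
$$
This fails for $K=\lceil(C'N_0\log^4n)^{1/d}\rceil$ when $C'$ is large. For this $K$, some $f_\theta$ is therefore at distance at least $cK^{-s}$ from $\mathcal F_{N_0}$. ∎
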